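# A Quasi-Polynomial Randomized Approximation Scheme for Minimum Cost Walks in Arbitrary FIFO Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study walks in a dynamic network that pay $\alpha$ per unit of minimum possible travel time and $\beta$ per unit of excess time, where $0<\alpha<\beta$. Circling can then be cheaper than waiting, optimal walks can be exponentially long, and a fastest path guarantees only the ratio $\beta/\alpha$. We allow any FIFO network whose integer travel times are supplied by a subroutine. This includes road networks with traffic lights of arbitrary, unrelated cycle times. Let $T_0$ be the minimum travel time to the destination. We show that: (i) a randomized algorithm approximates the minimum cost within $1+\varepsilon$ in time quasi-polynomial in the number of nodes, $\log T_0$, $\beta/\alpha$ and $1/\varepsilon$, and prints a $(1+\varepsilon)$-optimal walk with the same delay per arc; (ii) a deterministic algorithm needs $\Omega(T_0)$ subroutine calls to approximate the minimum cost within any fixed ratio below $\beta/\alpha$; and (iii) for explicitly given traffic lights, such a ratio is attainable in deterministic quasi-polynomial time if and only if promise-BPP can be derandomized in quasi-polynomial time.

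## 1. Introduction

Let $G=(N,A)$ be a directed network with $n$ nodes and no parallel arcs. It has an *origin* $o$ and a *destination* $z$ reachable from $o$. Time is integral. A traveler who enters arc $a$ at time $t$ leaves it at time $t+d_a(t)$, where $d_a(t)$ is a nonnegative integer. We assume the *FIFO property*: $t+d_a(t)$ is nondecreasing in $t$. The *length* $\ell_a=\min_t d_a(t)$ of each arc is part of the input. The values $d_a(t)$ are obtained from a subroutine.

A walk $W$ leaves $o$ at time 0, may repeat arcs, and does not pause between arcs. Let $d(W)$ be its travel time, $\ell(W)$ its total length, and $e(W)=d(W)-\ell(W)$ its *excess time*. Its cost is

$$c(W)=\alpha\,\ell(W)+\beta\,e(W)=\beta\,d(W)-(\beta-\alpha)\,\ell(W). \tag{1}$$

**Minimum Cost Walk Problem:** Find the least cost OPT of a walk from $o$ to $z$.

Ahuja, Orlin, Pallottino and Scutellà [2] introduced this form of the problem, motivated by routing through traffic lights [3]. They proved it NP-hard and solved it in pseudo-polynomial time, proportional to the largest excess time of an arc.

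If $\beta\le\alpha$, removing a cycle never raises the cost, so some path is optimal. We treat the case $0<\alpha<\beta$ and write $\kappa=\beta/\alpha$. This is the driver in [2] who circles an airport instead of standing at the curb. An optimal walk may now have exponentially many arcs, and a delay of one time unit may decide whether a later light is green. Thus we can neither list the walk nor round the times.

The minimum travel time $T_0$ from $o$ to $z$ can be found by Dijkstra's algorithm [9, 13]. We assume $T_0\ge1$, since otherwise $\mathrm{OPT}=0$. As $\alpha d(W)\le c(W)\le\beta d(W)$,

$$\alpha T_0\le \mathrm{OPT}\le\beta T_0. \tag{2}$$

A *$\rho$-approximation* is a number between OPT and $\rho\cdot\mathrm{OPT}$. By (2), $\beta T_0$ is a $\kappa$-approximation. We ask whether one can do better without paying for the length of the time horizon.

The general methods known to us do pay for it. They use time expansion [2], or take time at least linear in an explicit list of timed arcs [4, 6]. Orda and Rom [14] study general time-dependent arc costs. He, Boland, Nemhauser and Savelsbergh [11] classify the exact complexity of variants with penalties or limits on voluntary waiting. We know of no published approximation scheme for travel times given by a subroutine, or for lights with arbitrary cycle times.

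Our results are as follows.

1. Let $\lambda=\log_2\big(n\kappa\log_2(2T_0)/\varepsilon\big)$. A randomized algorithm finds a $(1+\varepsilon)$-approximation in time $2^{O(\lambda^6)}$. It also prints a walk of cost at most $(1+\varepsilon)\mathrm{OPT}$, taking $2^{O(\lambda^6)}$ time per arc (Theorem 2).
2. For fixed $\rho<\kappa$, a deterministic $\rho$-approximation needs $\Omega(T_0)$ subroutine calls, even on three nodes (Theorem 1).
3. For fixed $\rho<\kappa$, a $\rho$-approximation is promise-BPP-hard in planar networks with constant road times and periodic lights (Theorem 3). Beating the ratio $\kappa$ for such lights in deterministic quasi-polynomial time is equivalent to a quasi-polynomial derandomization of promise-BPP (Corollary 1).

We do not obtain a polynomial-time scheme, and the exponent makes our algorithm a complexity result rather than a practical method.

The algorithm rests on two reductions. First, all but a $\delta$ fraction of the length of any walk is captured by $O(\log(n/\delta))$ rounds of cutting the walk at the visits to one node. Each round is an interval packing problem with exponentially many intervals. Second, random cuts of the time axis reduce that packing problem to a short sequence of optimal stopping problems.

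Several ingredients are borrowed. The analysis of the first reduction resembles that of randomized search trees [16]. Random partitions were used for explicitly given interval scheduling by Compton, Mitrović and Rubinfeld [8]. Goldberg and Chen [10] approximate optimal stopping by nested simulation, in time exponential in a power of the inverse accuracy. We need a better dependence on the accuracy. We obtain it from the local quadratic convergence of entropy-regularized policy iteration, which Cen et al. [7] proved for discounted problems; we prove the version we use. We also use Adleman's device of one random seed for all inputs [1], Savitch's midpoint recursion [15], and Bennett's uncomputation [5].

## 2. Complexity of Deterministic Approximation

We first show that the scheme has to be randomized.

**Theorem 1.** *Fix $0<\alpha<\beta$ and $\rho<\kappa$. A deterministic algorithm that computes a $\rho$-approximation makes $\Omega(T_0)$ subroutine calls in the worst case, even on FIFO networks with three nodes.*

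**Proof.** Choose $\delta\in(0,1)$ with $\beta(1-\delta)>\rho(\alpha+2\beta\delta)$. Let $B=\lceil1/\delta\rceil$ and $T=KB$ for an arbitrary positive integer $K$. Divide $[0,T)$ into $K$ blocks of length $B$, each colored red or green. The nodes are $o,p,z$, and there are three arcs.

- Arc $(o,p)$, if entered during a red block, is left at the end of that block. At all other times it takes time 0.
- Arc $(p,o)$ always takes time 1.
- Arc $(o,z)$ takes time $\max(T-t,0)$.

The network is FIFO, the lengths are $0,1,0$, and $T_0=T$.

If all blocks are red, a walk enters $(p,o)$ at most $K$ times before time $T$. The rest of $[0,T]$ is excess time, so $\mathrm{OPT}\ge\beta(1-\delta)T$.

Suppose the algorithm makes at most $\delta K$ calls on this instance. Color green every block that it did not examine; its output does not change. The walk that circles until time $T$ now reaches $z$ by time $T+1$, with excess time at most $\delta T$. Hence $\mathrm{OPT}\le\alpha(T+1)+\beta\delta T\le(\alpha+2\beta\delta)T$. No number is a $\rho$-approximation for both instances. ♦

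**Observation 1:** *The assumption $\alpha>0$ is needed.* For $\alpha=0$ it is NP-hard to decide whether $\mathrm{OPT}=0$ in a FIFO network [2, Theorem 1].

**Observation 2:** *The FIFO property is needed.* In that reduction, the last arc takes time 0 at one instant and time 1 otherwise. Replacing 1 by a huge number makes every constant ratio NP-hard.

## 3. Estimating an Optimal Packing of Time Intervals

All intervals $J=[s,t]$ have integer endpoints in $[0,T]$, and $|J|=t-s$. Let $f$ be a function whose arguments include an interval $[s,t]$. We call $\hat f$ a *$\delta$-estimate* of $f$ if

$$f\le\hat f\le f+\delta\,(t-s)\quad\text{for all arguments.}$$

We allow the value $-\infty$, which $f$ and $\hat f$ then take together. An estimate of a monotone function need not be monotone.

All random choices will be made in advance. The algorithm is then a list of deterministic procedures, each calling only earlier ones. Suppose each procedure takes at most $\Phi$ steps, counting a call as one step, and calls are nested to *depth* $R$. We call $\Phi$ the *fan-out*. One evaluation then takes $\Phi^{O(R)}$ steps. Real numbers, needed only in Lemma 2, are kept to polynomially many bits; the constants there leave room for rounding.

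### Searching for a Breakpoint

**Lemma 1.** *Let $f$ be nondecreasing and $g$ nonincreasing on the integers of $[s,t]$, and let the finite values of $f$ lie in $[0,Y]$. Let $\hat f\ge f$ and $\hat g\ge g$. For $\theta>0$, we can find $x$ with*

$$\hat f(x)+\hat g(x)\ge\max(f+g)-\theta$$

*using $O((1+Y/\theta)\log 2T)$ evaluations of $\hat f$ and $\hat g$.*

**Proof.** Consider each multiple $h$ of $\theta$ in $[0,Y]$ with $\hat f(t)\ge h$. Binary search finds $x$ such that $\hat f(x)\ge h$, and either $x=s$ or $\hat f(x-1)<h$. Return the best point found, or $s$ if there is none.

Let $x^*$ attain a finite maximum, and let $h$ be the largest multiple of $\theta$ not exceeding $f(x^*)$. Then $\hat f\ge h$ throughout $[x^*,t]$, so the search for $h$ returns some $x\le x^*$. For this point, $\hat f(x)\ge f(x^*)-\theta$ and $\hat g(x)\ge g(x)\ge g(x^*)$. ♦

### Working with Optimal Stopping

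Consider a Markov chain on a finite set $\Omega$ that reaches a terminal state within $D\ge2$ steps. Stopping at $x$ pays $b(x)\in[0,1]$, and one must stop at a terminal state. Let $V(x)$ be the largest expected payoff from $x$. A *seed* is a list of $D$ independent uniform random numbers. We assume that a seed generates, efficiently, a correctly distributed trajectory from any given state.

**Lemma 2.** *Let $\theta,\gamma\in(0,1/2)$. We can construct a procedure $\hat V$ such that, with probability at least $1-\gamma$, we have $|\hat V-V|\le\theta$ on all of $\Omega$. Its depth above $b$ is $O(\log D\,\log(D/\theta))$. Its fan-out is polynomial in $D$, $1/\theta$ and $\log(|\Omega|/\gamma)$.*

**Proof.** Write $\mathrm{kl}(p,p')=p\ln\frac p{p'}+(1-p)\ln\frac{1-p}{1-p'}$. A *rule* assigns a stopping probability to each state, equal to 1 at terminal states. On a trajectory $x_0,\dots,x_r$ ending in a terminal state, let $p_i$ be the probability assigned to $x_i$, and let $S_i=\prod_{j<i}(1-p_j)$. Then $\sum_iS_ip_i=1$. Put

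$$R=\sum_{i\le r}S_ip_i\,b(x_i),\qquad K=\sum_{i<r}S_i\,\mathrm{kl}(p_i,1/D).$$

Since $\mathrm{kl}(p,1/D)\le p\ln D+2/D$, we have $0\le K\le H$, where $H=\ln D+2$.

For $\eta\ge0$, let $V_\eta(x)$ be the maximum over rules of $\mathbb E_x[R-\eta K]$. For nonterminal $x$, let $C_\eta(x)=\mathbb E_xV_\eta(x_1)$. Then $V_0=V$. Also $0\le V_\eta\le1$, because the rule $p=1/D$ has $K=0$. The bound on $K$ gives

$$|C_\eta-C_{\eta'}|\le H|\eta-\eta'|. \tag{3}$$

At a nonterminal state,

$$V_\eta=\max_p\{pb+(1-p)C_\eta-\eta\,\mathrm{kl}(p,1/D)\}.$$

For $\eta>0$ the maximizer is $p^*=\pi(C_\eta)$, where

$$\pi(C)=\frac{e^{b/\eta}}{e^{b/\eta}+(D-1)e^{C/\eta}}.$$

Any other $p$ falls short of the maximum by exactly $\eta\,\mathrm{kl}(p,p^*)$.

We maintain a procedure $U$ with $|U-C_\eta|\le\eta/4$ at all nonterminal states. Initially $\eta=2$ and $U=1/2$. Given $U$, consider the rule $p=\pi(U)$. With $y=(C_\eta-U)/\eta\in[-\frac14,\frac14]$,

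$$\mathrm{kl}(p,p^*)=\ln(1-p+pe^{-y})+py\le p(e^{-y}-1+y)\le py^2\le p/16.$$

Summing the shortfalls along the trajectory, we obtain for this rule

$$0\le V_\eta(x)-\mathbb E_x[R-\eta K]=\eta\,\mathbb E_x\sum_{i<r}S_i\,\mathrm{kl}(p_i,p_i^*)\le\eta/16. \tag{4}$$

Draw fresh seeds, and use the same ones for every state. For each seed, generate a trajectory from $x$, delete its first state, and compute $R-\eta K$ on the remainder. Let $U'(x)$ be the average. By (4), its expectation is within $\eta/16$ of $C_\eta(x)$.

Each term lies in $[-2H,1]$. By Hoeffding's inequality and a union bound, $O((H/\eta)^2\log(|\Omega|/\gamma'))$ seeds make the sampling error at most $\eta/16$ at all states, except with probability $\gamma'$. Put $\eta'=\eta(1-1/(16H))$. By (3),

$$|U'-C_{\eta'}|\le3\eta/16<\eta'/4.$$

The invariant is restored, and the depth has grown by one.

After $O(H\log(H/\theta))$ stages we have $\eta\le\theta/(H+1)$, and so $|U-C_0|\le\theta$. Return $\max(b,U)$ at nonterminal states and $b$ at terminal states. Take $\gamma'$ to be $\gamma$ divided by the number of stages. ♦

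### Working with Random Cuts

Let $w$ assign to each interval a weight with $0\le w(J)\le|J|$, and let $w$ be monotone under inclusion. A *packing* of $J$ is a family of subintervals of $J$ with disjoint interiors. Let $P(J)$ be the largest total weight of a packing of $J$. Then $P$ is monotone, $w\le P\le|J|$, and $P$ is *superadditive*: $P(s,x)+P(x,t)\le P(s,t)$.

**Lemma 3.** *Let $\hat w$ be a $\zeta$-estimate of $w$ with $\zeta\le1$. Let $\xi,\gamma\in(0,1/2)$ and $\mu=\log_2(\log_2(2T)/\xi)$. We can construct a procedure that is a $(\zeta+\xi)$-estimate of $P$ with probability at least $1-\gamma$. Its depth above $\hat w$ is $O(\mu^4)$. Its fan-out is polynomial in $2^\mu$ and $\log(1/\gamma)$.*

**Proof.** Let $D=\lceil\log_{3/2}2T\rceil$. For an integer $M\ge12$, put

$$j=\lceil\log_2(2M+1)\rceil,\qquad \varphi=\frac1{4\,(1+\lceil\log_{3/2}M\rceil)}.$$

Choose $M=O((D/\xi)^2)$ so that $(D+j+2)/M\le\varphi\xi/2$.

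We describe a *round* that turns a $(\zeta+\nu)$-estimate $\hat P$ of $P$, where $0\le\nu\le1$, into a $(\zeta+\nu')$-estimate with

$$\nu'=(1-\varphi)\nu+\varphi\xi/2.$$

We start from $\hat P(J)=|J|$ and $\nu=1$. After $\lceil\ln(2/\xi)/\varphi\rceil=O(\mu^2)$ rounds we have $\nu\le\xi$. Each round will add depth $O(\mu^2)$, and we divide $\gamma$ equally among the rounds.

*The payoff.* Define monotone functions

$$X_0(J)=\max\{w(J)+\nu|J|,\ P(J)\},\qquad X_{i+1}(s,t)=\max_{s\le x\le t}\{X_i(s,x)+X_i(x,t)\}.$$

Their values lie in $[0,2|J|]$. Let $\hat X_0(J)=\max\{\hat w(J)+\nu|J|,\hat P(J)\}$. Given $\hat X_i$, find $x$ by Lemma 1 with $\theta=(t-s)/M$, and set

$$\hat X_{i+1}(s,t)=\hat X_i(s,x)+\hat X_i(x,t)+(t-s)/M.$$

(All these functions vanish when $s=t$.) Induction and superadditivity give

$$X_i(J)\le\hat X_i(J)\le P(J)+(\zeta+\nu+i/M)|J|. \tag{5}$$

For $|J|>0$, put $b(J)=\hat X_j(J)/|J|-\nu$. This lies in $[-1,3]$.

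*The chain.* The states are intervals $J$ of positive length and pairs $(J,m)$. Both have payoff $b(J)$. An interval with $|J|\le M$ is terminal. From any other $J=[s,t]$ we move to $(J,m)$, where the *cut* $m$ is a uniform integer with $|J|/3\le m-s\le2|J|/3$. There are at least $|J|/4$ such integers. From $(J,m)$ we move to $[s,m]$ or $[m,t]$, with probabilities proportional to their lengths.

A trajectory has at most $D$ cuts. Let $V$ be the optimal stopping value. We claim that

$$\frac{P(J)}{|J|}-(1-\varphi)\nu-\frac DM\ \le\ V(J)\ \le\ \frac{P(J)}{|J|}+\zeta+\frac jM. \tag{6}$$

The upper bound follows from (5), because superadditivity makes $P(J)/|J|$ a supermartingale along the chain.

*The lower bound.* Fix the starting interval $J_0$ and an optimal packing of it. Add intervals to fill the gaps, so that the packing covers $J_0$. The *tiles* of a subinterval $J$ are its intersections of positive length with the members of this packing. A tile is *long* in $J$ if its length is at least $|J|/M$.

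Let $\omega(J)$ be the total weight of the tiles of $J$, divided by $|J|$. Let $q(J)$ be the fraction of $J$ covered by long tiles. Then $\omega(J_0)=P(J_0)/|J_0|$, and $q(J)=1$ for terminal $J$.

The long tiles and the gaps between them divide $J$ into at most $2M+1\le2^j$ pieces. On a long tile, $X_0$ is at least the weight plus $\nu$ times the length. On a gap, $X_0\ge P$, which is at least the total weight of the tiles in the gap. So $X_j(J)\ge(\omega(J)+\nu q(J))|J|$, and (5) gives

$$b(J)\ge\omega(J)-\nu\,(1-q(J)). \tag{7}$$

Use the following rule: stop at $(J,m)$ if $m$ is interior to a long tile of $J$, and otherwise continue until a terminal state. Let $J_0,\dots,J_\sigma$ be the intervals visited. A cut at which we continue splits at most one tile, and that tile weighs less than $|J|/M$. So each such cut lowers the expected value of $\omega$ by at most $1/M$, and

$$\mathbb E\,\omega(J_\sigma)\ge\omega(J_0)-D/M. \tag{8}$$

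It remains to show that $\mathbb E\,q(J_\sigma)\ge\varphi$. Realize the chain by drawing a uniform unit interval $\tau\subseteq J_0$ and always moving to the side that contains $\tau$. Given the history up to $J_i$, with or without the next cut, $\tau$ is uniform in $J_i$.

Call an index $i\le\sigma$ *good* if $\tau$ lies in a long tile of $J_i$. Given the history up to $J_i$, index $i$ is good with probability $q(J_i)$, and we stop at index $i$ with probability at most $4q(J_i)$. We stop exactly once, so the expected number of good indices is at least $1/4$.

Suppose that $i<\sigma$ is good. The cut does not split the tile containing $\tau$, since otherwise we would stop. This tile therefore survives in $J_{i+1}$ and is long there. By induction it survives in $J_\sigma$, and $\sigma$ is good. Moreover,

$$|J_i|/M\le|J_\sigma|\le(2/3)^{\sigma-i}|J_i|.$$

Thus there are at most $1+\log_{3/2}M$ good indices, and there are none unless $\sigma$ is good. It follows that $\mathbb E\,q(J_\sigma)=\Pr(\sigma\text{ is good})\ge\varphi$. Together with (7) and (8), this proves (6).

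*The new estimate.* Apply Lemma 2 with horizon $2D$ and rescaled payoffs, to obtain $\hat V$ within $1/M$ of $V$. The chain has $O(T^3)$ states. By (6) and the choice of $M$, the function

$$|J|\,\big(\hat V(J)+(1-\varphi)\nu+(D+1)/M\big),$$

taken to be 0 when $|J|=0$, is a $(\zeta+\nu')$-estimate of $P$. The round adds depth $j+O(\log D\log(DM))=O(\mu^2)$. ♦

## 4. A Quasi-Polynomial Time Algorithm for the Minimum Cost Walk Problem

### Working with Trips

Let $T=\lfloor\kappa T_0\rfloor$. By (2), an optimal walk has travel time at most $T$.

A *window* is a tuple $(u,s,v,t)$ with $u,v\in N$ and $0\le s\le t\le T$. A *trip* in this window is a walk from $u$ to $v$ that starts no earlier than $s$, ends no later than $t$, and may pause at nodes. By the FIFO property, deleting the pauses does not delay its arrival. A window is *feasible* if it has a trip. Dijkstra's algorithm tests this.

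Let $L(u,s,v,t)\le t-s$ be the largest length of a trip in the window, or $-\infty$ if there is none. By (1),

$$\mathrm{OPT}=\min_{T_0\le t\le T}\{\beta t-(\beta-\alpha)L(o,0,z,t)\}. \tag{9}$$

### Working with Pivot Nodes

We define lower bounds $L_k$ on $L$. On an infeasible window let $L_0=-\infty$. On a feasible one let $L_0(u,s,v,t)=\ell_a$ if $a=(u,v)$ is an arc with $s+d_a(s)\le t$, and let $L_0=0$ otherwise.

For a node $p$, let $P_k^p$ be the packing function of Section 3 for the weights $w(x,y)=L_k(p,x,p,y)$. Put

$$L_{k+1}(u,s,v,t)=\max_{p\in N,\ s\le x\le y\le t}\{L_k(u,s,p,x)+P^p_k(x,y)+L_k(p,y,v,t)\}. \tag{10}$$

By induction, $L_k$ is nondecreasing in $t$ and nonincreasing in $s$. Trips can be concatenated, so $L_k\le L$. Taking $p=v$ and $x=y=t$ shows that $L_{k+1}\ge L_k$. In particular, the weights $w$ satisfy the assumptions of Section 3.

**Lemma 4.** *On every feasible window, $L_k\ge L-2n(3/4)^k(t-s)$.*

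**Proof.** Let $W$ be a trip through nodes $v_0,\dots,v_r$, and let $\ell_i$ be the length of its $i$th arc $(v_{i-1},v_i)$. Let $f_i$ be the number of distinct nodes among $v_i,\dots,v_{r-1}$. Let $b_i$ be the number of distinct nodes among $v_1,\dots,v_{i-1}$. Define

$$\Psi(W)=\sum_{i=1}^r\ell_i(f_i+b_i)\le2n\,\ell(W).$$

We show by induction on $k$ that every trip $W$ in a window satisfies

$$L_k\ge\ell(W)-(3/4)^k\Psi(W). \tag{11}$$

If $r\le1$, then $L_k\ge L_0\ge\ell(W)$ for all $k$. So let $r\ge2$. Then $f_i+b_i\ge1$ for every $i$, which gives (11) for $k=0$.

For the inductive step, choose $p$ uniformly from the set $Z=\{v_1,\dots,v_{r-1}\}$. Cut $W$ at every index $1\le h\le r-1$ with $v_h=p$. We compare $f_i$ and $b_i$ with the corresponding counts in the piece that contains arc $i$.

List the distinct nodes of $v_i,\dots,v_{r-1}$ in order of first appearance. If $p$ is the $h$th of them, then $f_i$ drops to $h-1$. Otherwise it is unchanged. Its expected decrease is therefore $f_i(f_i+1)/(2|Z|)$. The same argument, read backward, applies to $b_i$. Since $f_i+b_i\ge|Z|$, the expected decrease of $f_i+b_i$ is at least

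$$\frac{f_i^2+b_i^2}{2|Z|}\ge\frac{(f_i+b_i)^2}{4|Z|}\ge\frac{f_i+b_i}4.$$

So for some $p$, the values of $\Psi$ on the pieces sum to at most $\frac34\Psi(W)$.

The first piece goes from $u$ to $p$, and the last from $p$ to $v$. The others are closed trips at $p$ whose time intervals form a packing. Apply (11) to each piece and add, using (10). This gives (11) for $k+1$. ♦

**Lemma 5.** *Let $\delta\in(0,1/2)$ and $\lambda'=\log_2(n\log_2(2T)/\delta)$. We can construct a procedure $F$ that is a $\delta$-estimate of $L$ with probability at least $1-2^{-n}$. An evaluation of $F$ takes $2^{O(\lambda'^6)}$ steps.*

**Proof.** Let $K=\lceil\log_{4/3}(4n/\delta)\rceil$ and $\xi=\delta/(6K)$. We construct a $3k\xi$-estimate of $L_k$ for $k=0,\dots,K$. The function $L_0$ is computed exactly.

Suppose we have a $\zeta$-estimate of $L_k$, where $\zeta=3k\xi$. For each $p$, Lemma 3 with $\gamma=2^{-n}/(nK)$ gives a $(\zeta+\xi)$-estimate of $P_k^p$.

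In the expression $\max_x\{L_k(u,s,p,x)+P_k^p(x,y)\}$, the first term is nondecreasing in $x$ and the second is nonincreasing. Apply Lemma 1 with $\theta=\xi(y-s)$, and add $\theta$ to the value found. This gives a $(\zeta+2\xi)$-estimate of the expression. (If $s=y$, no search is needed.)

The expression is nondecreasing in $y$, and $L_k(p,y,v,t)$ is nonincreasing in $y$. A second application of Lemma 1 and a maximum over $p$ therefore give a $(\zeta+3\xi)$-estimate of $L_{k+1}$.

Let $F$ be the resulting $(\delta/2)$-estimate of $L_K$, plus $(\delta/2)(t-s)$. By Lemma 4, $F$ is a $\delta$-estimate of $L$. The depth is $K\cdot O(\lambda'^4)=O(\lambda'^5)$, and the fan-out is $2^{O(\lambda')}$. ♦

### Recovering a Trip

**Lemma 6.** *Let $F$ be a $\delta$-estimate of $L$. For a feasible window with $t-s\le2^i$, we can print the arcs of a trip of length at least $L-3i\delta(t-s)$. Before the first arc, between consecutive arcs, and after the last, the number of steps and evaluations of $F$ is polynomial in $n$, $i$, $\log T$ and $1/\delta$.*

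**Proof.** We use induction on $i$. If $i=0$, a trip has at most one arc of positive length. We find an optimal trip by trying each arc and testing feasibility before and after it.

Let $i\ge1$. If $F\le3i\delta(t-s)$, print a fastest path; this meets the bound because $L\le F$. Otherwise let $m=\lfloor(s+t)/2\rfloor$. Adjoin at each node an idle loop with length and travel time 0. For an arc or idle loop $a=(p,p')$ and for $x\in[s,m]$, let

$$y(x)=\max\{m,\ x+d_a(x)\},\qquad f(x)=L(u,s,p,x),\qquad g(x)=\ell_a+L(p',y(x),v,t),$$

with $g(x)=-\infty$ if $y(x)>t$. Then $f$ is nondecreasing, and $g$ is nonincreasing by the FIFO property.

At time $m$, an optimal trip is either inside an arc or at a node. So $f(x)+g(x)=L$ for some $a$ and $x$. Apply Lemma 1 to every $a$, using $F$ and $\theta=\delta(t-s)$, and keep the best result. This gives $a$ and $x$ with $f(x)+g(x)\ge L-2\delta(t-s)$.

Recurse on $(u,s,p,x)$, print $a$ unless it is idle, and recurse on $(p',y(x),v,t)$. Both windows have duration at most $2^{i-1}$, and their durations sum to at most $t-s$. The printed trip therefore has length at least

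$$L-(3i-1)\delta(t-s)\ \ge\ F-3i\delta(t-s)\ >\ 0.$$

This proves the length bound. It also shows that every call that recurses prints at least one arc. Hence only $O(i+1)$ calls occur between consecutive arcs. ♦

### The Approximation Algorithm

Let $I=\lceil\log_2T\rceil$ and $\delta=\varepsilon/((3I+2)\kappa^2)$.

**Step 1.** Construct $F$ by Lemma 5.

**Step 2.** Let $\Gamma$ consist of the integers in $[T_0,T]$ that are congruent to $T$ modulo $\lfloor\delta T\rfloor+1$. Find $t\in\Gamma$ minimizing $\beta t-(\beta-\alpha)F(o,0,z,t)$, and let $C$ be the minimum. Report $C+\beta\delta T$.

**Step 3.** Print a trip $W$ for the window $(o,0,z,t)$ by Lemma 6, and use it as a walk without pauses.

Assume that $F$ is a $\delta$-estimate. By (9), $C\ge\mathrm{OPT}-\beta\delta T$. Some point of $\Gamma$ lies at most $\delta T$ above the minimizer in (9), and $L$ is nondecreasing in $t$. So $C\le\mathrm{OPT}+\beta\delta T$.

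The walk has $d(W)\le t$ and $\ell(W)\ge F(o,0,z,t)-(3I+1)\delta T$. By (1),

$$c(W)\le C+(3I+1)\beta\delta T\le\mathrm{OPT}+(3I+2)\beta\delta T.$$

Finally, $\beta T\le\kappa^2\alpha T_0\le\kappa^2\,\mathrm{OPT}$ by (2), and $\lambda'=O(\lambda)$. We have proved our main result.

**Theorem 2.** *Let $G$ be a FIFO network with nonnegative integer travel times supplied by a subroutine and with given arc lengths. Let $0<\alpha<\beta$, $0<\varepsilon<1$, and $\lambda=\log_2(n\kappa\log_2(2T_0)/\varepsilon)$. With probability at least $1-2^{-n}$, the algorithm reports a $(1+\varepsilon)$-approximation and prints a walk of cost at most $(1+\varepsilon)\mathrm{OPT}$. It uses $2^{O(\lambda^6)}$ steps and subroutine calls for the report, and the same number per printed arc.*

## 5. Minimum Cost Routes in Networks with Traffic Lights

A *signal network* has two kinds of arcs. A *road* has a constant travel time. A *light* has a periodic schedule with one green and one red phase per cycle. Its travel time is the wait until green, and its length is 0. All data are integers written in binary. This is the model of [2, Section 5] with constant road times, after each junction has been split into its turns. Signal networks are FIFO, so Theorem 2 applies whatever the cycle times are.

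Theorem 1 hides information in the subroutine. We now show that explicit lights can hide it equally well. Fix $\delta\in(0,1/2)$. It is promise-BPP-complete to decide whether a Boolean circuit accepts at least a $1-\delta$ fraction or at most a $\delta$ fraction of its inputs (see [17, Chapter 2]).

Let the circuit have $k$ inputs and $h$ two-input gates, numbered in topological order. Negate the last gate, so that its value is 0 exactly when the circuit accepts. For an integer $r\ge0$, let $g_1,\dots,g_h$ be the gate values when the input is the $k$ lowest bits of $r$. We say that $r$ is *accepted* if $g_h=0$. Put

$$B=2^{k+3},\qquad \Pi=B^h\prod_{i=1}^{h(k+3)+1}(2^i+1),\qquad w_j=\Pi/B^j\ \ (0\le j\le h),\qquad \sigma=\sum_{j=1}^{h-1}w_j.$$

These integers have polynomially many bits.

**Lemma 7.** *In polynomial time we can construct an acyclic, series-parallel signal network, called a block, with the following properties. Suppose a traveler enters it at time $r\Pi$.*

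*(a) Every route leaves at a time $r'\Pi+\sigma$ with $r'\ge r$, and $r'\ge r+1$ if $r$ is not accepted.*

*(b) Some route leaves at time $r\Pi+\sigma$ without waiting if $r$ is accepted, and at time $(r+1)\Pi+\sigma$ after waiting less than $\Pi$ otherwise.*

*(c) Every route has length at most $4\Pi/B$.*

**Proof.** We store the computation in the clock. Give input bit $i$, for $0\le i<k$, the *weight* $2^i\Pi$, and give gate $i$ the weight $w_i$. Call a time *correct for gate $j$* if it has the form

$$t=t_1+t_2,\qquad t_1=r\Pi+\sum_{i<j}g_iw_i,\qquad 0\le t_2\le2w_j.$$

*Reading a bit.* Let $y$ be an input bit or the value of a gate before $j$, and let $u$ be its weight. Define a cycle time $Q$ by

$$1/Q=1/(2u)+1/w_{j-1}.$$

We have $2u/w_{j-1}=2^i$ for some $1\le i\le h(k+3)+1$. So $Q=w_{j-1}2^i/(2^i+1)$ is an even integer, and $Q\ge\frac23w_{j-1}$.

Let $t$ be correct for gate $j$. Since $w_{j-1}$ divides $t_1$,

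$$t/Q\equiv t_1/(2u)+t_2/Q\pmod1,\qquad 0\le t_2/Q\le3/B.$$

In $t_1/(2u)$, the bits of larger weight contribute an integer, and $y$ contributes $y/2$. Input bits of smaller weight contribute at most $\frac12-2^{-k}=\frac12-8/B$. Gates of smaller weight contribute at most $1/B$. Hence the fractional part of $t/Q$ lies in

$$[\,y/2,\ (y+1)/2-4/B\,].$$

For $b\in\{0,1\}$, the *test $y=b$* is the light of cycle time $Q$ that is green when this fractional part lies in $[b/2,(b+1)/2)$. At a correct time, it causes no wait if $y=b$. If $y\ne b$, it causes a wait of at least $4Q/B>w_j$.

*Evaluating a gate.* Let gate $j$ compute $f(y,y')$. Its *forward gadget* has four parallel branches, one for each pair $(b,b')$. A branch consists of the test $y=b$, the test $y'=b'$, and a road of time $f(b,b')w_j$. The *backward gadget* is the same, except that the road takes time $(1-f(b,b'))w_j$.

At a correct time, the branch with the true values involves no wait. It takes time $g_jw_j$ in the forward gadget and $(1-g_j)w_j$ in the backward gadget. Every other branch takes more than $w_j$.

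*The block.* Place in series the forward gadgets for $1,\dots,h$ and then the backward gadgets for $h-1,\dots,1$. A traveler who always takes the true branch enters each gadget at a correct time. This traveler leaves the last gadget at time $r\Pi+\sigma+g_hw_h$. By the FIFO property and induction over the gadgets, no route leaves earlier.

End the block with a light of cycle time $\Pi$ that is green only at times congruent to $\sigma$. This gives (a) and (b). The roads on a route have total length at most $2\sum_{j\ge1}w_j\le4\Pi/B$, which is (c). ♦

**Theorem 3.** *Fix $0<\alpha<\beta$ and $\rho<\kappa$. Computing a $\rho$-approximation in signal networks is promise-BPP-hard under deterministic polynomial-time reductions. This holds even for planar networks in which each node meets at most eight arcs.*

**Proof.** Choose $\delta\in(0,1/6)$ with $\beta(1-6\delta)>\rho(\alpha+3\beta\delta)$, and let $M=\lceil1/\delta\rceil$. Add dummy inputs to the circuit until $2^k\ge M/\delta$. Let $T=2^k\Pi$.

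Starting at $o$, place $M$ copies of the block in series. Delay all lights of copy $i$ by $i\sigma$, for $0\le i<M$. Close the ring by a road of time $\Pi-M\sigma>0$ back to $o$. Finally, join $o$ to $z$ by a light of cycle time $3T$ that is red exactly during $[0,T)$ in each cycle. The network is planar and has the stated degrees.

Every walk enters copy $i$ at a time $r\Pi+i\sigma$; we call $r$ the *round*. Each lap of the ring starts at a multiple of $\Pi$, and different laps use different rounds. By Lemma 7(c), a lap has length at most $2\Pi$.

Suppose the circuit accepts at most a $\delta$ fraction of its inputs. By Lemma 7(a), a lap either enters some copy in an accepted round or lasts at least $M$ rounds. So at most $\delta2^k+2^k/M+1\le3\delta2^k$ laps begin before time $T$. Their total length is at most $6\delta T$. No walk reaches $z$ before time $T$, so

$$\mathrm{OPT}\ge\beta(1-6\delta)T.$$

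Suppose instead that the circuit accepts at least a $1-\delta$ fraction. Follow the routes of Lemma 7(b) around the ring until the first return to $o$ at or after time $T$. This occurs by time $T+M\Pi\le(1+\delta)T$, when the exit light is green. The walk waits only after entering a copy in a round that is not accepted. It does so at most once per such round, for less than $\Pi$. Its excess time is at most $(\delta2^k+M)\Pi\le2\delta T$, so

$$\mathrm{OPT}\le\alpha(1+\delta)T+2\beta\delta T\le(\alpha+3\beta\delta)T.$$

By the choice of $\delta$, a $\rho$-approximation distinguishes the two cases. ♦

**Corollary 1.** *Fix rationals $0<\alpha<\beta$. The following statements are equivalent.*

*(a) Every problem in promise-BPP has a deterministic quasi-polynomial time algorithm.*

*(b) For every $\rho>1$, a $\rho$-approximation in signal networks can be computed in deterministic quasi-polynomial time.*

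*(c) Such an algorithm exists for some $\rho<\beta/\alpha$.*

**Proof.** Statement (b) implies (c), and (c) implies (a) by Theorem 3.

Assume (a), and fix $\varepsilon>0$. In a signal network, $\log T_0$ is polynomial in the input size. So Theorem 2 distinguishes $\mathrm{OPT}\le C$ from $\mathrm{OPT}>(1+\varepsilon)C$ in randomized quasi-polynomial time. After quasi-polynomial padding, this promise problem lies in promise-BPP. By (a), it can be solved in deterministic quasi-polynomial time.

Try $C=\alpha T_0(1+\varepsilon)^i$ for $i=0,1,\dots$, until the algorithm first answers that $\mathrm{OPT}\le C$. By (2), this takes a constant number of trials. The number $(1+\varepsilon)C$ is then a $(1+\varepsilon)^2$-approximation. ♦

By Theorem 3, a deterministic *polynomial*-time algorithm with ratio below $\beta/\alpha$ would derandomize promise-BPP in polynomial time. That would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [12]. By Theorem 2, on the other hand, no fixed ratio above 1 is NP-hard in signal networks unless NP has randomized quasi-polynomial time algorithms. Whether the randomized scheme can be made polynomial remains open.

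## References

[1] L. Adleman, Two theorems on random polynomial time, *Proceedings of the 19th IEEE Symposium on Foundations of Computer Science* (1978), 75–83.

[2] R.K. Ahuja, J.B. Orlin, S. Pallottino, and M.G. Scutellà, Dynamic shortest paths minimizing travel times and costs, MIT Sloan Working Paper 4390-02, 2002.

[3] R.K. Ahuja, J.B. Orlin, S. Pallottino, and M.G. Scutellà, Minimum time and minimum cost-path problems in street networks with periodic traffic lights, *Transportation Science* **36** (2002), 326–336.

[4] M. Bentert, A.-S. Himmel, A. Nichterlein, and R. Niedermeier, Efficient computation of optimal temporal walks under waiting-time constraints, *Applied Network Science* **5** (2020), 73.

[5] C.H. Bennett, Logical reversibility of computation, *IBM Journal of Research and Development* **17** (1973), 525–532.

[6] F. Brunelli and L. Viennot, Minimum-cost temporal walks under waiting-time constraints in linear time, arXiv:2211.12136.

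[7] S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi, Fast global convergence of natural policy gradient methods with entropy regularization, arXiv:2007.06558.

[8] S. Compton, S. Mitrović, and R. Rubinfeld, New partitioning techniques and faster algorithms for approximate interval scheduling, arXiv:2012.15002.

[9] S.E. Dreyfus, An appraisal of some shortest-path algorithms, *Operations Research* **17** (1969), 395–412.

[10] D.A. Goldberg and Y. Chen, Polynomial time algorithm for optimal stopping with fixed accuracy, arXiv:1807.02227.

[11] E. He, N. Boland, G. Nemhauser, and M. Savelsbergh, Time-dependent shortest path problems with penalties and limits on waiting, Optimization Online preprint, 2020.

[12] R. Impagliazzo, V. Kabanets, and A. Wigderson, In search of an easy witness: Exponential time vs. probabilistic polynomial time, *Journal of Computer and System Sciences* **65** (2002), 672–694.

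[13] D.E. Kaufman and R.L. Smith, Fastest paths in time-dependent networks for intelligent vehicle-highway systems application, *IVHS Journal* **1** (1993), 1–11.

[14] A. Orda and R. Rom, Minimum weight paths in time-dependent networks, *Networks* **21** (1991), 295–320.

[15] W.J. Savitch, Relationships between nondeterministic and deterministic tape complexities, *Journal of Computer and System Sciences* **4** (1970), 177–192.

[16] R. Seidel and C.R. Aragon, Randomized search trees, *Algorithmica* **16** (1996), 464–497.

[17] S.P. Vadhan, Pseudorandomness, *Foundations and Trends in Theoretical Computer Science* **7** (2012), 1–336.
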